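# Sharp Minimax Estimation of Gaussian Entropy under Sparsity via Second-Order Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential entropy of a Gaussian vector is determined by the log-determinant of its covariance matrix. Optimal estimators are known when the dimension $p$ is small relative to the sample size $n$, but the optimal rate has not been known for the sparse models used when $p>n$. Suppose that the covariance matrix, or its inverse, has bounded spectrum and at most $d$ non-zero off-diagonal entries per row. We show that the minimax mean squared error for the log-determinant is $(1+o(1))(2p/n+p^2/n^2)$ whenever $d\to\infty$ and $d\log(np)=o(n^{1/3})$. This risk contains neither the degree nor a logarithmic factor, and it is attained by an asymptotically normal estimator. For fixed $d\ge2$ we determine the minimax rate for every $p$ up to exponential size. We also show that the degree-free risk cannot in general persist beyond $d\asymp\sqrt n$.

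*Keywords:* Differential entropy, log-determinant, Gaussian graphical models, functional estimation, minimax risk.

## 1 Introduction

Many statistical procedures depend on a covariance matrix $\Sigma$ through the number
$$\phi(\Sigma)=\log\det\Sigma .$$
The entropy of $N(0,\Sigma)$ equals $\frac p2\log(2\pi e)+\frac12\phi(\Sigma)$. Gaussian mutual information is a signed sum of log-determinants, and a difference of log-determinants enters the intercept in quadratic discriminant analysis. When $p>n$ the sample covariance matrix has determinant zero, and it is customary to assume that either $\Sigma$ or the precision matrix $\Sigma^{-1}$ is sparse. Estimation of the whole matrix under these assumptions is well understood (Cai, Ren and Zhou, 2016). We ask how accurately its log-determinant can be estimated.

**Related work.** The closest work is that of Cai, Liang and Zhou (2015), who study the bias-corrected sample log-determinant without structural assumptions. They show that it attains the sharp minimax risk $2p/n$ when $p/n\to0$. When $p/n\to\gamma<1$, its limiting variance is $-2\log(1-\gamma)$. For $p>n$ they show that the error cannot tend to zero. This leaves open how large the error must be in a sparse model, and hence how well the entropy per coordinate can be estimated.

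In high dimensions one usually substitutes a regularized estimate of the matrix; Hu et al. (2017) compare such methods numerically. Available estimates include thresholding (Bickel and Levina, 2008) and CLIME (Cai, Liu and Luo, 2011). Even after a first-order correction, substitution leaves a bias of the order of the squared Frobenius error. In the usual high-dimensional regime, the minimax order of that error is $pd\log(p)/n$ (Cai and Zhou, 2012; Cai, Liu and Zhou, 2016).

Other functionals have received more attention. Fan, Rigollet and Wang (2015) find minimax rates for entrywise norms of sparse correlation matrices. Kong and Valiant (2017) estimate spectral moments, and Koltchinskii (2021) estimates smooth functionals, in both cases without sparsity. Correcting a pilot estimate to second order is a classical device for integrals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996). The quadratic statistic we use comes from covariance testing (Chen, Zhang and Zhong, 2010; Cai and Ma, 2013).

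**Contributions.** The following results hold both for sparse covariance and for sparse precision matrices.

- We find the exact asymptotic minimax risk, $2p/n+p^2/n^2$, when $d\to\infty$ and $d\log(np)=o(n^{1/3})$. To our knowledge, even the order of the risk was unknown for $p>n$. The error is smaller than that of first-order methods by a factor $d\log p$.
- We construct an estimator that attains this risk and yields confidence intervals without variance estimation. A version that uses only convex programming suffices when $d^4\log^3(np)=o(n)$.
- We prove a second lower bound, caused by cubic terms. It completes the minimax rate for fixed degree, and shows that a polynomial restriction on $d$ in the first result is necessary.

**Notation.** For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, $\|\cdot\|_3$ the $\ell_3$-norm of the singular values, and $\|\cdot\|_{1\to1}$ the largest absolute column sum. We put $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and write $A_j$ for a column and $A_V$ for a principal submatrix. Vector norms are written $|\cdot|_q$. Throughout,
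$$L=\log(np),\qquad v=\frac{2p}{n}+\frac{p^2}{n^2}.$$
Unless stated otherwise, the positive constants $c,C,c_0,C_1,\dots$ depend only on the eigenvalue bound $M$ of §4.

## 2 The log-determinant and whitening

Let $\widetilde\Sigma$ be a positive definite pilot estimate, independent of observations $x_1,\dots,x_m\sim N(0,\Sigma)$. The whitened observations $y_i=\widetilde\Sigma^{-1/2}x_i$ have covariance matrix $I+E$, where
$$E=\widetilde\Sigma^{-1/2}(\Sigma-\widetilde\Sigma)\widetilde\Sigma^{-1/2}.$$
If $\Sigma$ and $\widetilde\Sigma$ have spectra in $[1/M,M]$, Taylor's formula applied to each eigenvalue of $E$ gives
$$\Big|\phi(\Sigma)-\phi(\widetilde\Sigma)-\operatorname{Tr}E+\tfrac12\operatorname{Tr}E^2\Big|\le C\|\Sigma-\widetilde\Sigma\|_3^3. \tag{1}$$
The two traces have the unbiased estimators
$$U_1=\frac1m\sum_{i}\big(|y_i|_2^2-p\big),\qquad U_2=\frac{2}{m(m-1)}\sum_{i<j}\big\langle y_iy_i^\top-I,\;y_jy_j^\top-I\big\rangle . \tag{2}$$
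For an accurate pilot, $U_1-U_2/2$ has variance close to $2p/m+p^2/m^2$.

Estimating the cubic term in the same way would add a variance of order $(p/m)^3$, which is too much when $p\ge m$. We instead use sparsity to make the right side of (1) negligible. The pilot therefore needs to be accurate in the norm $\|\cdot\|_3$.

## 3 Proposed method

Write $\Theta$ for the sparse matrix, so that $\Theta=\Sigma$ in the covariance model and $\Theta=\Sigma^{-1}$ in the precision model. Split the sample into batches of sizes $k$, $k$ and $m=n-2k$. Let $S_1$ and $S_2$ be the uncentered sample covariance matrices of the first two batches, and put $\lambda=\sqrt{L/k}$. The constants $C_1,C_2,C_3$ below are chosen in Supplement A.

### 3.1 Joint constraint set

We first estimate each column of $\Theta$. In the covariance model, $\hat\theta_j$ is the $j$-th column of $S_1$, with entries of magnitude at most $2C_1\lambda$ set to zero. In the precision model we use the CLIME program
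$$\hat\theta_j\in\operatorname{argmin}\big\{|\theta|_1:\ |S_1\theta-e_j|_\infty\le C_1\lambda\big\}.$$
Now consider the symmetric matrices $\Theta'$ that satisfy
$$M^{-1}I\preceq\Theta'\preceq MI,\qquad |\Theta'_j-\hat\theta_j|_1\le C_2d\lambda,\qquad |\Theta'_j-\hat\theta_j|_2\le C_2\sqrt d\,\lambda\quad(j\le p). \tag{3}$$
Symmetrization in the norm $\|\cdot\|_{1\to1}$ is used by Yuan (2010), and Erickson and Rydén (2025) couple column regressions through symmetry and eigenvalue constraints in one convex program.

Let $\mathcal K$ be the set of covariance matrices corresponding to solutions of (3). Thus $\mathcal K$ consists of the solutions in the covariance model, and of their inverses in the precision model.

### 3.2 Spectral selection

An arbitrary point of $\mathcal K$ may have an error with too many large eigenvalues. The second batch is used to exclude such points. Let $\mathcal E$ be the set of scales $\epsilon=2^l\sqrt d\,\lambda$, $l=0,1,\dots$, that do not exceed $\min(M,\,2C_2M^2d\lambda)$. For each $\epsilon\in\mathcal E$, choose a smallest $\epsilon$-net $\mathcal N_\epsilon\subset\mathcal K$ in the spectral norm, and set
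$$H_\epsilon=C_3\,pL\,(d\lambda/\epsilon)^2 .$$
For each pair $N,N'\in\mathcal N_\epsilon$, with eigendecomposition $N-N'=\sum_a\mu_au_au_a^\top$, form the test matrix
$$W=\sum_{a:\,|\mu_a|>4\epsilon}\operatorname{sign}(\mu_a)\,u_au_a^\top .$$
We select any $\widetilde\Sigma\in\mathcal K$ such that, for all scales and all pairs,
$$|\langle W,S_2-\widetilde\Sigma\rangle|\le 2M\Big(\sqrt{\operatorname{rank}(W)H_\epsilon/k}+H_\epsilon/k\Big). \tag{4}$$

> **Algorithm 1: Second-order log-determinant estimation**
>
> **Input:** The data, the bounds $d$ and $M$, and the batch size $k$.
>
> 1. Compute the column estimates and the set $\mathcal K$ from the first batch.
> 2. Use the second batch to select $\widetilde\Sigma\in\mathcal K$ satisfying (4). If any program is infeasible, take $\widetilde\Sigma=I$.
> 3. Whiten the third batch with $\widetilde\Sigma$ and compute (2).
>
> **Output:** $\hat\phi=\log\det\widetilde\Sigma+U_1-U_2/2$.

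**Computational complexity.** The selection step is an exhaustive search. The *convex version* of the algorithm omits (4) and takes any point of $\mathcal K$. It requires thresholding or $p$ linear programs, one convex feasibility problem, and standard matrix operations.

**Practical considerations.** An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation. Only upper bounds on the degree and on $M$ are needed. The corresponding entropy estimate is $\frac p2\log(2\pi e)+\hat\phi/2$, whose risk is one quarter of that of $\hat\phi$.

## 4 Theoretical results

We begin with the sampling model.

**Assumption 4.1.** The observations are i.i.d. $N(0,\Sigma)$, and the spectrum of $\Sigma$ lies in $[1/M,M]$ for a constant $M>1$.

The second assumption bounds the degree of the covariance graph or of the conditional independence graph.

**Assumption 4.2.** Every row of $\Theta$ has at most $d$ non-zero off-diagonal entries, where $1\le d<p$.

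The graph is unknown. We impose no incoherence condition, no minimum edge strength and no bound on $\|\Theta\|_{1\to1}$. Fix either model, let $\mathcal C$ be the class of covariance matrices satisfying both assumptions, and define
$$\mathcal R=\inf_{\hat\phi}\sup_{\Sigma\in\mathcal C}\mathbb E\big(\hat\phi-\phi(\Sigma)\big)^2 .$$
Our first result is a non-asymptotic expansion of the error.

**Theorem 4.1.** *Suppose $dL\le c_0k$ and $k\le n/4$. For every $\Sigma\in\mathcal C$, Algorithm 1 satisfies $\hat\phi-\phi(\Sigma)=\xi+\eta$. The variable $\xi$ is centered, its law depends only on $(m,p)$, and*
$$\mathbb E\xi^2=\frac{2p}{m}+\frac{p(p+1)}{m(m-1)},\qquad \mathbb E\eta^2\le C\,v\,\frac{dL}{k}+C\,\frac{p^2d^3L^3}{k^3}.$$
*The convex version satisfies the same bound with $d^4$ in place of $d^3$.*

The leading term cannot be improved, even by a constant factor. This is the main result.

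**Theorem 4.2.** *For all sufficiently large $n$, and all $p$ and $d$, we have $\mathcal R\ge cv$. If $n\to\infty$, $d\to\infty$ and $dL=o(n^{1/3})$, then*
$$\mathcal R=(1+o(1))\Big(\frac{2p}{n}+\frac{p^2}{n^2}\Big).$$
*Algorithm 1 with a suitable $k=o(n)$ attains this risk, and $(\hat\phi-\phi(\Sigma))/\sqrt v$ converges in law to $N(0,1)$ uniformly over $\mathcal C$. The convex version has the same properties if $d^4L^3=o(n)$.*

In particular, $\hat\phi\pm z_{\alpha/2}\sqrt v$ is a confidence interval with uniform asymptotic coverage $1-\alpha$. When $p/n\to\gamma\in(0,1)$, the limiting variance of the sample log-determinant is
$$-2\log(1-\gamma)=2\gamma+\gamma^2+\tfrac23\gamma^3+\cdots .$$
Theorem 4.2 shows that sparsity removes exactly the terms after the second. The two remaining terms continue to give the risk for $\gamma\ge1$, where the series diverges.

The next result shows that the remainder in (1) eventually becomes a real obstruction.

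**Theorem 4.3.** *Suppose $p\ge n^4$, $2\le d\le n^{2/3}$ and $d\log p\le c_0n$. For all sufficiently large $n$,*
$$\sqrt{\mathcal R}\ \ge\ c\,\frac{p}{n^{3/2}}\Big(d+\sqrt d\,\log^{3/2}p\Big).$$

Thus, for $p\ge n^4$, the formula of Theorem 4.2 fails when $d\gg\sqrt n$ or $\log p\gg n^{1/3}$. For bounded degree the upper and lower bounds match throughout.

**Corollary 4.4.** *Fix $d\ge2$. For all sufficiently large $n$ and all $d<p\le e^{cn}$,*
$$\sqrt{\mathcal R}\ \asymp\ \sqrt{\frac pn}+\frac pn+p\Big(\frac{\log p}{n}\Big)^{3/2},$$
*with constants depending on $d$ and $M$. The convex version attains this rate.*

## 5 Discussion

We have determined the minimax rate for the entropy of a sparse Gaussian model of fixed degree. We have also found the exact asymptotic risk for degrees that grow more slowly than $n^{1/3}/\log(np)$. In that range, the cost of estimating the graph and its weights does not appear in the risk.

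Two questions remain open. First, for polynomially large $p\ge n^4$, our results place the end of the degree-free regime between $n^{1/3}$ and $n^{1/2}$, up to logarithms, but do not locate it. Second, we do not know whether the sharp risk can be attained in polynomial time for degrees beyond $n^{1/4}$.

## Supplementary material

### A Proof of Theorem 4.1

We first analyze the correction, and then the pilot.

**Lemma A.1.** *Let $y_1,\dots,y_m$ be i.i.d. $N(0,\Gamma)$, where $\Gamma=I+E$ has spectrum in $[M^{-2},M^2]$. Let $U_1^\circ,U_2^\circ$ be the statistics (2) computed from $g_i=\Gamma^{-1/2}y_i$. Then*
$$\mathbb E(U_1-\operatorname{Tr}E-U_1^\circ)^2+\mathbb E(U_2-\operatorname{Tr}E^2-U_2^\circ)^2\le C\|E\|_{\rm F}^2\Big(\frac1m+\frac p{m^2}\Big). \tag{5}$$
*The variables $U_1^\circ,U_2^\circ$ are centered and uncorrelated, with variances $2p/m$ and $4p(p+1)/(m(m-1))$. After standardization they converge jointly to $N(0,I_2)$ as $m,p\to\infty$.*

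*Proof.* Work in a basis in which $\Gamma=\operatorname{diag}(\gamma_a)$, and put $G_i=g_ig_i^\top-I$. Since $y_iy_i^\top-I=E+\Gamma^{1/2}G_i\Gamma^{1/2}$, the two differences in (5) are $m^{-1}\sum_i\langle E,G_i\rangle$ and
$$\frac2m\sum_i\langle E\Gamma,G_i\rangle+\frac{2}{m(m-1)}\sum_{i<j}\sum_{a,b}(\gamma_a\gamma_b-1)(G_i)_{ab}(G_j)_{ab}.$$
The entries $(G_i)_{ab}$, $a\le b$, are centered and uncorrelated. Their variance is 2 on the diagonal and 1 off it. Together with $\sum_{a,b}(\gamma_a\gamma_b-1)^2\le Cp\|E\|_{\rm F}^2$, this gives (5) and the stated moments.

The variable $U_1^\circ$ is a centered and scaled chi-square variable. The standardized $U_2^\circ$ converges to $N(0,1)$ whenever $m,p\to\infty$ (Chen, Zhang and Zhong, 2010; Cai and Ma, 2013). The two lie in the second and fourth Wiener chaos, respectively. For unit-variance variables in distinct fixed chaoses, marginal convergence to the normal law implies joint convergence to independent normals (Peccati and Tudor, 2005). ∎

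**Lemma A.2.** *For suitable $C_1,C_2$ and small $c_0$, we have $\Sigma\in\mathcal K$ with probability at least $1-C(np)^{-3}$.*

*Proof.* Each entry of $S_1-\Sigma$ and of $S_1\Sigma^{-1}-I$ is a centered average of products of two Gaussian variables with variances at most $M$. By Bernstein's inequality, all these entries have magnitude at most $C_1\lambda$ with the required probability.

In the covariance model, $\hat\theta_j-\Theta_j$ then has at most $d+1$ non-zero entries, each of magnitude at most $3C_1\lambda$. This gives (3) for $\Theta'=\Theta$.

In the precision model $\Theta_j$ is feasible, so $|\hat\theta_j|_1\le|\Theta_j|_1$. Hence $\delta=\hat\theta_j-\Theta_j$ satisfies
$$|\delta|_1\le2\sqrt{d+1}\,|\delta|_2,\qquad \delta^\top S_1\delta\le2C_1\lambda|\delta|_1 .$$
By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability at least $1-Ce^{-ck}$ every vector $\delta$ satisfies
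$$(\delta^\top S_1\delta)^{1/2}\ge\tfrac14|\Sigma^{1/2}\delta|_2-9\sqrt{M\log(p)/k}\;|\delta|_1 .$$
For small $c_0$, the right side is at least $|\delta|_2/(8\sqrt M)$ for our $\delta$, and $e^{-ck}\le(np)^{-3}$. It follows that $|\delta|_2\le C\sqrt d\lambda$ and $|\delta|_1\le Cd\lambda$. ∎

**Lemma A.3.** *For $0<\epsilon\le r$, the symmetric matrices with $\|\Delta\|_{1\to1}\le r$ can be covered by $\exp\{Cp(r/\epsilon)^2\log(2pr/\epsilon)\}$ spectral-norm balls of radius $\epsilon$.*

*Proof.* The matrix $P=2rI+\Delta$ is positive definite and diagonally dominant, with $\|P\|\le3r$. It is therefore a non-negative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$.

Batson, Spielman and Srivastava (2012, Theorem 3.1) show the following. If a positive definite $p\times p$ matrix $P$ is a sum of positive semi-definite rank-one terms, then for every integer $t>1$ there is a reweighted sum $B$ of at most $tp$ of these terms with
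$$P\preceq B\preceq\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2P .$$
Take $t=\lceil C(r/\epsilon)^2\rceil$, so that $\|B-P\|\le\epsilon/2$. The matrix $B$ has at most $4tp$ non-zero entries, each of magnitude at most $4r$. Rounding them to multiples of $\epsilon/(2p)$ changes $B$ by at most $\epsilon/2$ in spectral norm. There are at most $(Cp^3r/\epsilon)^{4tp}$ rounded matrices, and subtracting $2rI$ from them gives the centers. ∎

The next argument is a minimum-distance selection in the spirit of Yatracos (1985), applied at every scale of the spectrum.

**Lemma A.4.** *For suitable $C_3$, with probability at least $1-C(np)^{-3}$,*
$$\|\widetilde\Sigma-\Sigma\|_{\rm F}^2\le Cpd\lambda^2,\qquad\|\widetilde\Sigma-\Sigma\|_3^3\le Cpd^{3/2}\lambda^3 .$$
*For the convex version, the second bound is $Cpd^2\lambda^3$.*

*Proof.* Condition on the first batch and assume $\Sigma\in\mathcal K$. On matrices with spectrum in $[1/M,M]$, inversion is $M^2$-Lipschitz in both the spectral and the Frobenius norm. By (3), the set $\mathcal K$ has squared Frobenius diameter at most $Cpd\lambda^2$ and spectral diameter at most $\min(M,2C_2M^2d\lambda)$. This proves the first bound. It also proves the claim for the convex version, since $\|A\|_3^3\le\|A\|\|A\|_{\rm F}^2$.

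Apply Lemma A.3 with $r=2C_2d\lambda$ and radius $\epsilon/(2M^2)$ to the differences between solutions of (3) and one fixed solution. Choosing a solution in each ball that contains one gives an $\epsilon$-net of $\mathcal K$. For $\epsilon\in\mathcal E$ we have $c\le d\lambda/\epsilon\le\sqrt p$. A large $C_3$ therefore ensures
$$H_\epsilon\ge2\log|\mathcal N_\epsilon|+4L .$$
For a fixed symmetric $W$, Bernstein's inequality for weighted chi-square sums gives
$$\mathbb P\Big(|\langle W,S_2-\Sigma\rangle|>2M\big(\|W\|_{\rm F}\sqrt{H/k}+\|W\|H/k\big)\Big)\le2e^{-H}.$$
There are at most $Cp$ scales. By a union bound, $\Sigma$ satisfies all the constraints (4) with probability at least $1-C(np)^{-3}$. Assume that it does.

Fix $\epsilon\in\mathcal E$. Choose net points $N$ and $N'$ within $\epsilon$ of $\Sigma$ and $\widetilde\Sigma$, respectively, and let their test matrix $W$ have rank $s$. Then
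$$2\epsilon s\le\langle W,N-N'\rangle-2\epsilon s\le\langle W,\Sigma-\widetilde\Sigma\rangle\le4M\big(\sqrt{sH_\epsilon/k}+H_\epsilon/k\big).$$
Put $\epsilon_0=\sqrt d\lambda$. As $\epsilon\le M$, we obtain
$$s\le \frac{CH_\epsilon}{k\epsilon^2}\le Cp(\epsilon_0/\epsilon)^4 .$$
By Weyl's inequality, $\Sigma-\widetilde\Sigma$ has at most $s$ singular values above $6\epsilon$. Every singular value above $6\epsilon_0$ lies in $(6\epsilon,12\epsilon]$ for some $\epsilon\in\mathcal E$. Consequently
$$\|\Sigma-\widetilde\Sigma\|_3^3\le p(6\epsilon_0)^3+\sum_{\epsilon\in\mathcal E}(12\epsilon)^3\,Cp(\epsilon_0/\epsilon)^4\le Cp\epsilon_0^3 .\qquad∎$$

*Proof of Theorem 4.1.* Condition on the first two batches and take $\xi=U_1^\circ-U_2^\circ/2$. Lemma A.1 gives its variance, and its law does not depend on the pilot or on $\Sigma$. By (1) and (5),
$$\mathbb E(\eta^2\mid\widetilde\Sigma)\le C\,\frac vp\,\|\widetilde\Sigma-\Sigma\|_{\rm F}^2+C\|\widetilde\Sigma-\Sigma\|_3^6 .$$
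On the event of Lemma A.4 this is at most the asserted bound. Outside that event it is at most $C(v+p^2)$, because the spectrum of $\widetilde\Sigma$ always lies in $[1/M,M]$. The resulting contribution $C(v+p^2)n^{-3}$ is absorbed, since $dL/k\ge1/n$. ∎

### B Proof of Theorem 4.2

**Upper bound.** Put $\delta=dL/n^{1/3}$, or $\delta=d^{4/3}L/n^{1/3}$ for the convex version, and take $k=\lceil n\sqrt\delta\rceil$. Then $k=o(n)$ and $dL/k\to0$. Theorem 4.1 gives $\mathbb E\xi^2=(1+o(1))v$ and $\mathbb E\eta^2=o(v)$, uniformly over $\mathcal C$. Since $p>d\to\infty$, Lemma A.1 gives the normal limit.

For the lower bound we construct priors under which $U_1$ and $U_2$ are nearly sufficient. We do so by matching a second moment with a limit law, as in small subgraph conditioning (Janson, 1995).

**The prior.** Let $n,p\to\infty$. Fix an integer $b\ge1$ and a number $h\ge0$; constants in the rest of this section may depend on both. Put
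$$N=\lceil p/b\rceil,\qquad b'=\mathbb E\big[Y\mathbf 1(Y\le2b-1)\big],\qquad\rho^2=\frac{2h}{b'n},$$
where $Y$ is Poisson with mean $b$. Give each coordinate an independent uniform label in $\{1,\dots,N\}$. Call a label class *retained* if it has at most $2b$ members. For distinct $i,j$ in the same retained class, let $A_{ij}=A_{ji}=\pm\rho$ with independent uniform signs. All other entries of $A$ are zero.

Up to a permutation, both $I+A$ and its inverse are block diagonal with blocks of size at most $2b$. Also $\|A\|\le2b\rho\to0$. Hence, if $d\ge2b-1$, any multiple $(1+o(1))(I+A)$ eventually belongs to $\mathcal C$ in both models.

The number of non-zero entries of $A$ has mean $(b'+o(1))p$. Changing one label changes it by $O(b^2)$, so its variance is $O(p)$ by the Efron–Stein inequality. Since $\operatorname{Tr}A=0$,
$$\frac{n\|A\|_{\rm F}^2}{2p}=h+o_P(1),\qquad\log\det(I+A)=-\frac pn\big(h+o_P(1)\big). \tag{6}$$

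Let $P_0$ be the law of the sample when $\Sigma=I$. Let $\Lambda_A$ be the likelihood ratio of $\Sigma=I+A$ with respect to $P_0$, and let $\Lambda_h=\mathbb E_A\Lambda_A$.

**Lemma B.1.** *We have*
$$\limsup\mathbb E_0\Lambda_h^2\le\exp\Big\{\frac{b^2}2\Big(\cosh\frac{2h}{b'}-1\Big)\Big\}.$$
*The right side tends to $e^{h^2}$ as $b\to\infty$.*

*Proof.* Let $A'$ be an independent copy of $A$. A Gaussian integral gives
$$\mathbb E_0\Lambda_A\Lambda_{A'}=\det(I-AA')^{-n/2}=\exp\Big\{\frac n2\sum_{l\ge1}\frac{\operatorname{Tr}(AA')^l}{l}\Big\}. \tag{7}$$
View coordinate $i$ as an edge joining its two labels. This defines a bipartite multigraph on $N+N$ nodes with $p$ independent edges. Let $D_l$ be the largest number of edge-disjoint cycles of length at most $2l$, where two parallel edges count as a cycle. Let $D_*$ be the largest number of disjoint triples of parallel edges.

Let $D$ be any of these variables, and let $\mu$ be the expected total number of the corresponding cycles or triples. Disjoint sets of edges are independent, so $\mathbb E\binom Dj\le\mu^j/j!$. Hence
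$$\mathbb Ez^D\le e^{(z-1)\mu}\qquad(z\ge1). \tag{8}$$
The relevant means satisfy
$$\mu_1=\binom p2N^{-2}\le \frac{b^2}2,\qquad\mu_l\le\sum_{j\le l}(p/N)^{2j}\le lb^{2l},\qquad\mu_*\le \frac{p^3}{N^4}\to0 .$$

At most $D_1+2b^2D_*$ pairs $i<j$ are non-zero in both $A$ and $A'$. Averaging the factor with $l=1$ in (7) over the signs therefore gives at most $\cosh(n\rho^2)^{D_1+2b^2D_*}$.

Now let $l\ge2$. As the diagonals vanish, each non-zero term of $\operatorname{Tr}(AA')^l$ corresponds to a closed non-backtracking walk of length $2l$ through nodes of degree at most $2b$. Such a walk contains a cycle. It therefore uses one of the at most $2lD_l$ edges of a largest edge-disjoint family of cycles of length at most $2l$. At most $2l(2b)^{2l}$ such walks use a given edge. Thus, for all choices of signs,
$$\frac n{2l}\,|\operatorname{Tr}(AA')^l|\le2l\,n\,(2b\rho)^{2l}D_l\le C^ln^{1-l}D_l .$$
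For any fixed $s>0$, Hölder's inequality with weights $2^{1-l}$ and (8) yield
$$\log\mathbb E\exp\Big\{s\sum_{l\ge2}C^ln^{1-l}D_l\Big\}\le\sum_{l\ge2}2^{1-l}\,lb^{2l}\big(e^{s2^{l-1}C^ln^{1-l}}-1\big)\to0 .$$
Likewise $\mathbb Ee^{sD_*}\to1$. Apply Hölder's inequality once more, with exponent $1+\epsilon$ on $\cosh(n\rho^2)^{D_1}$. Using (8) for that factor and letting $\epsilon\downarrow0$ proves the bound. The last claim follows from $b'/b\to1$. ∎

**The bound $\mathcal R\ge cv$.** The sample laws for $\Sigma=I$ and $\Sigma=e^{1/\sqrt{np}}I$ have bounded Kullback–Leibler divergence, and their values of $\phi$ differ by $\sqrt{p/n}$. Le Cam's two-point argument gives $\mathcal R\ge cp/n$. This suffices when $p\le n$.

When $p>n$, take $b=1$ and a small absolute constant $h$ for which the bound in Lemma B.1 is at most $5/4$. The mixture is then within total variation $1/4+o(1)$ of $P_0$. By (6), the same testing argument gives $\mathcal R\ge cp^2/n^2$.

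**Approximation of the likelihood.** Compute (2) from all $n$ observations with pilot $I$, and put
$$Y_n=U_1/\sqrt{2p/n},\qquad Z_n=nU_2/(2p).$$
Under $P_0$, the pair $(Y_n,Z_n)$ converges to a pair $(Y_0,Z_0)$ of independent standard normal variables. Under the mixture, $Z_n$ converges to $N(h,1)$. This follows from Lemma A.1 and (6), since $\|A\|_{\rm F}^2=O(p/n)$.

Write $\ell_h(z)=e^{hz-h^2/2}$ and $\ell_h^B=\min(\ell_h,B)$. Expanding the square and using these limits with Lemma B.1, we obtain
$$\limsup\mathbb E_0\big(\Lambda_h-\ell_h^B(Z_n)\big)^2\le\mathbb E\big(\ell_h(Z_0)-B\big)_+^2+\epsilon_b, \tag{9}$$
where $\epsilon_b\to0$ as $b\to\infty$.

Next fix $t\in\mathbb R$, and enlarge the prior to $\Sigma=e^\tau(I+A)$ with $\tau=t\sqrt{2/(np)}$. Let $\Lambda_{t,h}$ be its mixture likelihood ratio with respect to $P_0$. Under $I+A$, the variable $\chi=\sum_ix_i^\top(I+A)^{-1}x_i$ is chi-square with $np$ degrees of freedom. The log-likelihood ratio of $e^\tau(I+A)$ to $I+A$ is
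$$-\frac{np\tau}2+\frac{(1-e^{-\tau})\chi}2=t\,\frac{\chi-np}{\sqrt{2np}}-\frac{t^2}2+o_P(1).$$
Moreover, $\sum_i|x_i|_2^2-\chi$ has mean zero and variance $2n\|A\|_{\rm F}^2=o(np)$. This likelihood ratio therefore equals $\ell_t(Y_n)+o_P(1)$ under $I+A$, uniformly in $A$.

Truncating it at $B$, multiplying by $\Lambda_A$ and averaging over $A$ shows that $\Lambda_{t,h}\ge\Lambda_h\ell_t^B(Y_n)$, up to a term tending to zero in $L^1(P_0)$. With (9), this gives
$$\Lambda_{t,h}\ge\ell_t^B(Y_n)\,\ell_h^B(Z_n)-\zeta_n,\qquad\limsup\mathbb E_0|\zeta_n|\le B\big\{\mathbb E(\ell_h(Z_0)-B)_+^2+\epsilon_b\big\}^{1/2}. \tag{10}$$
The last bound tends to zero if first $b\to\infty$ and then $B\to\infty$.

**The sharp constant.** Since $d\to\infty$, every fixed $b$ is allowed. Passing to a subsequence, assume that $\sqrt{2p/(nv)}\to\alpha$ and $p/(n\sqrt v)\to\beta$. Then $\alpha^2+\beta^2=1$. Let $\pi$ be a finitely supported prior for a parameter $u\in[0,K]$, and take $(t,h)=(-\alpha u,\beta u)$. By (6),
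$$\phi(\Sigma)/\sqrt v=-u+o_P(1).$$
Given any estimator $\hat\phi$, let $\hat u$ be $-\hat\phi/\sqrt v$ clipped to $[0,K]$. The maximal risk of $\hat\phi$, divided by $v$, is at least
$$\sum_u\pi_u\,\mathbb E_0\big[\Lambda_{-\alpha u,\beta u}(\hat u-u)^2\big]-o(1).$$
Insert (10) and minimize over $\hat u$ pointwise. The minimum is a bounded continuous function of $(Y_n,Z_n)$, and the loss is at most $K^2$. Letting $n$, $b$ and $B$ tend to infinity in that order gives
$$\liminf\frac{\mathcal R}{v}\ge\mathbb E\min_{a\in[0,K]}\sum_u\pi_u\,\ell_u(-\alpha Y_0+\beta Z_0)\,(a-u)^2 .$$
The right side is the Bayes risk of $\pi$ for estimating $u$ from one $N(u,1)$ observation. Its supremum over $\pi$ is the minimax risk for a normal mean in $[0,K]$, which tends to 1 as $K\to\infty$. ∎

### C Proofs of Theorem 4.3 and Corollary 4.4

We compare hidden blocks $I+A$ with hidden blocks $I-A$. The two choices will have the same distribution on every pair of coordinates. Put $q=d+1$.

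**Lemma C.1.** *Let $A$ be a random symmetric $q\times q$ matrix with zero diagonal, whose law is invariant under conjugation by signed permutation matrices. Let $A'$ be an independent copy, and let $g>0$. Suppose that*

1. *$\|A\|\le\min(1/2,\,1-1/M)$ almost surely;*
2. *$\log\det(I+A)-\log\det(I-A)\ge g$ and $\|A\|_{\rm F}^2\le Cg\sqrt n$ almost surely;*
3. *$\mathbb E\det(I-A_VA'_V)^{-n/2}\le2p^{|V|/50}$ for every $V\subset\{1,\dots,q\}$.*

*Then, under the conditions of Theorem 4.3, $\sqrt{\mathcal R}\ge cpg/q$.*

*Proof.* Choose $J=\lfloor p/(2q)\rfloor$ disjoint blocks of $q$ coordinates uniformly at random. Put independent copies of $I+A$ on the blocks and the identity elsewhere, and let $P_+$ be the resulting mixture law of the sample. Define $P_-$ in the same way using $I-A$. Both priors are supported on $\mathcal C$ in both models.

We pass from $P_+$ to $P_-$ by switching one block at a time. To bound the total variation cost of a switch, reveal all other blocks and their matrices. The remaining block is uniform among at least $p/2$ coordinates. Let $\Lambda_\pm$ be the two mixture likelihood ratios on these coordinates, with respect to identity covariance. If $V$ is the intersection of two independent positions of the block, then (7) gives
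$$\mathbb E_0(\Lambda_+-\Lambda_-)^2=2\,\mathbb E\big[\det(I-A_VA_V')^{-n/2}-\det(I+A_VA_V')^{-n/2}\big].$$
If $|V|\le2$, then $A_V$ and $-A_V$ have the same law, so these intersections contribute nothing. Also $\mathbb P(|V|=w)\le(2q^2/p)^w$. Condition 3 therefore gives
$$\mathbb E_0(\Lambda_+-\Lambda_-)^2\le4\sum_{w\ge3}\big(2q^2p^{-0.98}\big)^w\le Cq^6p^{-2.94}.$$
Take square roots and sum over the $J$ switches. Since $q\le2n^{2/3}$ and $p\ge n^4$,
$$\operatorname{TV}(P_+,P_-)\le Cq^2p^{-0.47}=o(n^{-1/2}).$$

For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. Hence $\phi(\Sigma)\in[-CJg\sqrt n,0]$ under both priors, and we may clip any estimator to this interval. Its expectations under $P_+$ and $P_-$ then differ by $o(Jg)$. The two prior means of $\phi(\Sigma)$ differ by at least $Jg$. So the mean absolute error is at least $Jg/3$ under one of the priors. ∎

*Proof of Theorem 4.3.* We apply the lemma twice, using two elementary bounds. If $A$ has trace zero and eigenvalues $a_i\in[-1/2,1/2]$, then
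$$\log\frac{\det(I+A)}{\det(I-A)}=2\sum_i(\operatorname{artanh}a_i-a_i)\ge\frac23\sum_{a_i>0}a_i^3-\sum_{a_i<0}|a_i|^3 . \tag{11}$$
Also, for every $l\ge1$,
$$|\operatorname{Tr}(A_VA'_V)^l|\le\|A_V\|_{\rm F}\|A'_V\|_{\rm F}\,(\|A\|\|A'\|)^{l-1}. \tag{12}$$

*A block built from one sign vector.* Let $A=\rho(ff^\top-I)$, where $f$ is uniform on $\{\pm1\}^q$ and $\rho^2=\log(p)/(50nq)$. Its eigenvalues are $\rho(q-1)$, once, and $-\rho$, with multiplicity $q-1$. Condition 1 holds for small $c_0$. Since $q\ge3$, inequality (11) gives condition 2 with $g=c\rho^3q^3$. By (12),
$$\det(I-A_VA'_V)^{-n/2}\le\exp(n\rho^2|V|^2)\le p^{|V|/50}.$$
Lemma C.1 yields $\sqrt{\mathcal R}\ge cp\sqrt q\,(\log(p)/n)^{3/2}$. This proves the theorem when $q$ is bounded, so we may now assume that $q$ exceeds a large constant.

*A block built from about $\sqrt q$ sign vectors.* Put $r=\lceil\sqrt q\rceil$. Let $F$ be a $q\times r$ matrix of independent signs, conditioned on all its singular values lying in $[\sqrt q/2,2\sqrt q]$. This event has probability at least $1/2$ (Vershynin, 2018, Theorem 4.6.1). For a small absolute constant $c_1$, let
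$$A=\theta(FF^\top-rI),\qquad\theta^2=\frac{c_1}{nq}.$$
Then
$$\|A\|\le4\theta q=o(1),\qquad\|A_V\|_{\rm F}^2\le4\theta^2qr|V| . \tag{13}$$
In particular, condition 1 holds. The matrix $A$ has $r$ eigenvalues of size at least $\theta(q/4-r)$, and its other eigenvalues equal $-\theta r$. By (11) and (13), condition 2 holds with $g=c\theta^3rq^3\asymp q^2/n^{3/2}$.

For condition 3, expand the determinant as in (7). By (12) and (13), the terms with $l\ge2$ add at most
$$Cn\theta^4q^3r|V|\le C\,\frac{q^{3/2}}{n}\,|V|\le C|V|$$
to the exponent. The term with $l=1$ equals $\frac{n\theta}2\sum_{j\le r}f_j^\top A'_Vf_j$, where the $f_j$ are the columns of $F$ restricted to $V$.

For a uniform sign vector $f$ and a symmetric matrix $G$ with zero diagonal, the moment generating function form of the Hanson–Wright inequality states that $\mathbb Ee^{f^\top Gf}\le e^{C\|G\|_{\rm F}^2}$ whenever $\|G\|\le c$ (Rudelson and Vershynin, 2013). It applies to $G=n\theta A'_V/2$, since $\|G\|\le2c_1$. Fix $A'$ and remove the conditioning on $F$, which costs a factor 2. The exponential of the term with $l=1$ then has mean at most
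$$2\exp\big(Cn^2\theta^4qr^2|V|\big)\le2e^{C|V|}.$$
Condition 3 follows for large $n$, because $p\ge n^4$. Lemma C.1 yields $\sqrt{\mathcal R}\ge cpq/n^{3/2}$. The two bounds together prove the theorem. ∎

*Proof of Corollary 4.4.* For the upper bound, apply Theorem 4.1 to the convex version with $k=\lfloor n/4\rfloor$, and use $L^3\le C(n+\log^3p)$. Theorem 4.2 supplies the first two terms of the lower bound. If $p<n^4$, the third term is at most a constant times the second. If $p\ge n^4$, it is supplied by Theorem 4.3. ∎
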